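# Weighted Model Counting with Quantifier-Free Count Constraints of Any Arity: A Dichotomy over Uniform Theories with Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted first-order model counting in FO² remains polynomial in the domain size when the cardinalities of predicates are constrained. We determine which other quantifier-free counts can be constrained in this way. Let $A$ be a finite list of quantifier-free, constant-free formulas, with any number of variables and predicates of any arity. We count the models of a fixed background theory in which each formula of $A$, and each predicate, has a given number of true groundings. A background theory is an FO² sentence conjoined with uniform universal sentences, and it may use constants. We give a decidable condition on $A$. If it holds, a nested closed form solves the problem in polynomial time for every background theory. If it fails, the problem is #P₁-hard for some background theory. The same condition decides whether $A$ can be added to all Markov logic networks of uniform formulas (with constants) without losing liftability, when the weights are part of the input and #P₁ ⊄ FP.

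## 1 Introduction

Statistical relational models describe a distribution over structures by a few first-order formulas. In a Markov logic network (MLN), for example, the probability of a structure $\omega$ depends on the numbers $N(\alpha,\omega)$ of true groundings of its formulas $\alpha$. Inference in such models reduces to *weighted first-order model counting* (WFOMC), the computation of
$$\mathrm{WFOMC}(\Phi,w,n)=\sum_{\omega\models\Phi}w(\omega)$$
over a domain of size $n$. The unweighted version is called FOMC. A problem of this kind is *domain-liftable* if it can be solved in time polynomial in $n$.

Malhotra and Serafini [14] gave a closed form for FO² that separates counting from weighting. It counts the models for each value of a statistic $(\mathbf k,\mathbf h)$, which records how many elements and pairs realise each truth assignment. Cardinality constraints, non-symmetric weight functions and count distributions then follow by summation. However, all the formulas being counted have at most two variables. This leaves open how far the statistic can be enlarged.

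We answer this question for quantifier-free formulas. As background we use FO² together with *uniform* universal sentences, in which all atoms with several variables have the same variables. These are the natural counterpart of universal FO² at higher arity [8]. Constants are allowed in the background. We define a decidable property of a list $A$ of formulas, called being *oriented*, and prove the following.

> **Main result (Theorems 1 and 3).** Let $A$ be a finite list of quantifier-free, constant-free formulas. Consider counting the models of a fixed background theory with given values of $n$, of the counts $N(\alpha,\cdot)$ for $\alpha\in A$, and of the predicate cardinalities, all in unary. If $A$ is oriented, this takes polynomial time for every background theory. Otherwise it is #P₁-hard for some uniform universal theory with constants.

The main features of the result are these:

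1. *There is no bound on the arity or on the number of variables.* Predicates may be repeated and equality may be used. The criterion depends only on the functions $N(\alpha,\cdot)$, so it takes cancellations inside a formula into account.
2. *The tractable cases have a closed form.* It is a nested version of the formula of [14], with one level for each arity. It covers overlapping atoms that have no variable common to all of them.
3. *The hard cases include very simple formulas*, such as $R(x,y)\wedge R(x,z)$ and $R(x,y,z)\wedge S(x,y)$.
4. *The result delimits the liftable weight functions* that depend on quantifier-free counts.

The hard theory depends on $A$, and the counts or weights are part of the input. We do not classify a formula in isolation, or at one fixed weight.

After discussing related work, we state the criterion in Section 3 and give the algorithm in Section 4. Section 5 proves that a problem about degrees in bipartite graphs is hard. Section 6 reduces that problem to every list that is not oriented. Section 7 turns to weights.

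## 2 Related work

Liftability of FO² was proved in [18,19], and a closed form appears in [1]. Kuusisto and Lutz [8] extended it to a functionality axiom and to the uniform one-dimensional fragment. Kuželka studied count distributions [9], computed them for two-variable formulas [10], and treated counting quantifiers [11]. The closed form with cardinality constraints is due to [14]. Further liftable classes with more variables include γ-acyclic conjunctive queries without self-joins [1] and the classes of [6].

On the negative side, Beame et al. [1] constructed a #P₁-hard FO³ sentence. Hardness is also known for two variables with two linear orders [7] or a unary function symbol [12]. Those constructions use the logic to define a grid, whereas a count constraint may see nothing but degrees. Counting matrices or graphs with prescribed degrees is known to be #P-complete when the input lists all the degrees [20]. Our inputs consist of a bounded number of unary integers, so a different argument is needed.

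Several of our tools come from earlier work. The expansion in homomorphism counts goes back to Lovász [13]. Curticapean, Dell and Marx [3] showed how to base a dichotomy on it, for the different problem of evaluating a count on a given graph. Our criterion resembles the inversions of Dalvi and Suciu [4] for probabilistic databases. Our algorithm is a form of lifted variable elimination with counting formulas [15,16]. The hardness proof uses fixed points of $p$-groups, in the tradition of [2], an identity of Glynn [5], and the usual encoding of machines by tilings, as in [7].

## 3 FOMC with Count Constraints

Vocabularies are finite and relational, predicates have positive arity, and equality is available. The domain is $\{1,\dots,n\}$, and constants name distinct fixed elements. For a quantifier-free $\alpha$, let $N(\alpha,\omega)$ be the number of assignments to its variables that satisfy it in $\omega$.

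**Definition 1.** A quantifier-free formula is *uniform* if all its atoms that contain at least two distinct variables, other than equalities, contain the same set of variables. A *uniform theory* is a finite conjunction of universal closures of uniform formulas. Constants are allowed.

In particular, every quantifier-free formula with two variables is uniform.

**Definition 2.** For a fixed sentence $\Phi$ and a fixed list $A$ of quantifier-free formulas, $\mathrm{FOMC}(\Phi,A)$ is the following problem. Given $n$, $\mathbf a=(a_\alpha)$ and $\mathbf b=(b_P)$ in unary, compute the number $F(n,\mathbf a,\mathbf b)$ of models of $\Phi$ with $N(\alpha,\omega)=a_\alpha$ for all $\alpha\in A$ and $|P|=b_P$ for all predicates $P$.

For each $n$ only polynomially many of these numbers can be nonzero. So any polynomial-time decidable constraint on the counts can be imposed by summation.

The class #P₁ consists of the #P functions with unary input [17]. Hardness refers to polynomial-time Turing reductions. We first recall how existential quantifiers are removed [14,19].

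**Lemma 1.** *For every uniform theory $\Phi$ and FO² sentence $\Psi$ there is a uniform theory $\Phi'$ such that $\mathrm{FOMC}(\Phi\wedge\Psi,A)$ reduces to $\mathrm{FOMC}(\Phi',A)$.*

*Proof.* Name the quantified subformulas of $\Psi$ by fresh unary predicates. Each model has exactly one expansion, and the resulting conjuncts have prefix $\forall x\forall y$ or $\forall x\exists y$. Replace each $\forall x\exists y\,\psi$ by $\forall x\forall y\,(P(x)\to\neg\psi)$ with $P$ fresh, and sum with sign $(-1)^{|P|}$. If $u$ elements lack a witness, the choices of $P$ contribute $(1-1)^u$. ∎

From now on $A$ is a list of quantifier-free, constant-free formulas over a vocabulary $\sigma$. Background theories may use further predicates.

Like the lifted interpretations of [14], a structure splits according to the arguments of its atoms. The *table* of a nonempty set $S$ gives the truth values of the atoms whose set of arguments is exactly $S$. The table of a singleton is the *type* of its element. A table on two or more elements is *null* if all its atoms are false.

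A *pattern* is a finite structure $H$. Its *edges* are the sets of at least two vertices with a non-null table. A *homomorphism* from $H$ to $\omega$ preserves types, is injective on each edge, and carries the table of each edge to the table of its image. We write $\hom(H,\omega)$ for the number of homomorphisms and $\mathrm{inj}(H,\omega)$ for the number of injective ones.

**Lemma 2.** *Every quantifier-free, constant-free $\alpha$ has a unique expansion*
$$N(\alpha,\omega)=\sum_H c_{\alpha,H}\hom(H,\omega)$$
*over finitely many non-isomorphic patterns. The coefficients are computable integers. If $\alpha$ is uniform, each pattern that occurs has at most one edge.*

*Proof.* Split the satisfying assignments by the equalities among the variables and by the structure induced on their values. Write the indicator of a null table as $1$ minus the indicators of the other tables. This expresses $N(\alpha,\cdot)$ as an integer combination of functions $\mathrm{inj}(H,\cdot)$. If $\alpha$ is uniform, only the types and at most one further table need to be specified.

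Grouping homomorphisms by their kernel gives
$$\hom(H,\cdot)=\sum_\rho\mathrm{inj}(H/\rho,\cdot).\tag{1}$$
Here $\rho$ ranges over the partitions that merge only vertices of equal type, merge no two vertices of an edge, and create no conflict between tables. The system (1) is unitriangular, so $\mathrm{inj}(H,\cdot)$ is an integer combination of the functions $\hom(H/\rho,\cdot)$. Quotients do not increase the number of edges.

For uniqueness it suffices that the functions $\mathrm{inj}(H,\cdot)$ are linearly independent. In a nontrivial combination, take a pattern with fewest vertices, and among those with fewest edges. Evaluating at that pattern leaves exactly one nonzero term. ∎

The *patterns of $A$* are those with $c_{\alpha,H}\ne0$ for some $\alpha\in A$.

**Definition 3 (Oriented list).** Write $[\tau_1\tau_2|\tau_3]$ if some pattern of $A$ has edges $e,f$ and distinct vertices $x,y,z$ of types $\tau_1,\tau_2,\tau_3$ with $x,y\in e\cap f$ and $z\in e\setminus f$. Write $\tau_1\succ\tau_2$ if one of the following holds.

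- **(a)** Some pattern of $A$ has edges $e,f$ with $f\not\subseteq e$, a vertex of type $\tau_1$ in $e\cap f$, and a vertex of type $\tau_2$ in $e\setminus f$.
- **(b)** For some type $\tau_3$, both $[\tau_1\tau_2|\tau_3]$ and $[\tau_1\tau_3|\tau_2]$ hold.

The list $A$ is *oriented* if there are no types $\tau,\tau'$, equal or distinct, with $\tau\succ\tau'$ and $\tau'\succ\tau$.

By Lemma 2 this property is decidable. Informally, $\tau_1\succ\tau_2$ says that a pair of these types interacts with other pairs at its first element. In (a) the interaction is direct. In (b) it appears when a larger table is summed out.

**Example 1.** The formula $R(x,y)\wedge R(x,z)$ and the transitivity clause are not oriented, since (a) gives $\tau\succ\tau$. The formula $R(x,y,z)\wedge S(x,y)$ gives $[\tau\tau|\tau]$, so it fails by (b).

Now let the variables range over disjoint sorts $\mathsf A,\mathsf B,\mathsf C,\mathsf D$, expressed by unary literals that we omit. Consider
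$$\alpha_1=R(a,b,c,d)\wedge S(a,b)\wedge T(b,c),\qquad \alpha_2=R(a,b,c,d)\wedge R(a',b',c',d).$$
At the level of sorts, the only relations are $\mathsf B\succ\mathsf A,\mathsf C$ and $\mathsf D\succ\mathsf A,\mathsf B,\mathsf C$. So this list is oriented. Adding $R(a,b,c,d)\wedge U(b,d)$ gives $[\mathsf{BD}|\mathsf A]$. Together with $[\mathsf{BA}|\mathsf D]$ this yields $\mathsf B\succ\mathsf D$, and the list is no longer oriented.

## 4 FOMC for Oriented Formulas

In this section $A$ is oriented. A *typed set* is a finite set whose elements have types. We apply $\succ$ and $[\cdot\,\cdot|\cdot]$ to elements through their types. Types over a larger vocabulary inherit both relations from their restrictions to $\sigma$.

**Definition 4.** Let $S$ be a typed set. A subset $g$ is a *cluster* of $S$ if $[xy|z]$ holds for all distinct $x,y\in g$ and all $z\in S\setminus g$. A cluster $J$ is a *head* of $S$ if also $x\succ z$ for all $x\in J$ and $z\in S\setminus J$.

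A family of subsets of a typed set is *compatible* if, for all members $e,f$, the set $e\cap f$ is a cluster of $e$, and is a head of $e$ whenever $f\not\subseteq e$.

**Lemma 3.**

1. *The heads of $S$ form a chain that contains $\emptyset$ and $S$. If $J$ is a head, no type occurs both in $J$ and in $S\setminus J$, and the heads of $J$ are the heads of $S$ contained in $J$.*
2. *The clusters of a typed set are compatible. So are the traces $e\cap U$ of the edges of a pattern of $A$ on any set $U$ of vertices.*

*Proof.* (1) Two incomparable heads would give $x\succ y$ and $y\succ x$. A type shared by $J$ and $S\setminus J$ would give $\tau\succ\tau$. If $K$ is a head of $J$, the conditions for $K$ to be a head of $S$ hold for $z\in J\setminus K$ by assumption, and for $z\in S\setminus J$ because $J$ is a head. The converse follows by restriction.

(2) Let $e,f$ be clusters. Then $e\cap f$ is a cluster of $e$ because $f$ is a cluster. If $z\in f\setminus e$, then all $x\in e\cap f$ and $y\in e\setminus f$ satisfy $[xy|z]$ and $[xz|y]$. Hence $x\succ y$ by (b). The claim about edges follows from the definition of $[\cdot\,\cdot|\cdot]$ and from (a). ∎

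The *parent* of a nonempty typed set is its largest proper head, and the set is a *child* of its parent. So the subsets of a typed domain $D$ form a tree with root $\emptyset$. We now express homomorphism counts along this tree.

A *local term* at a typed set $s$ is a function of a structure on $D$ and of a type-preserving injection $\bar a:s\to D$. Local terms are built by three rules.

- For a cluster $g$ of $s$ with $|g|\ge2$, the indicator that $\bar a(g)$ has a given table is local at $s$.
- A product of local terms at $s$, possibly empty, is local at $s$.
- If $t$ is a child of $s$ and $E$ is local at $t$, then $\sum_{\bar b}E(\bar b)$ is local at $s$. Here $\bar b$ ranges over the type-preserving injections of $t$ that extend $\bar a$.

The *rank* of a term is the largest size of a typed set used in building it.

**Lemma 4.** *Let $H$ be a pattern and $s$ a set of its vertices. Suppose that $s$ and the edges of $H$ form a compatible family of sets of size at most $r$, where $r\geq1$, and that $s$ is a head of every edge containing it. Then the number of homomorphisms extending a type-preserving injection of $s$ is a product of local terms of rank at most $r$ at heads of $s$.*

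*Proof.* Add to the family the singleton of each uncovered vertex. Let $\mathcal M$ consist of $s$ and the maximal members of the family. By the hypotheses, any two members of $\mathcal M$ meet in a head of both. Let $\mathcal T$ be the set of all heads of members of $\mathcal M$. It is closed under taking parents.

If $v\in e\cap f$ with $e,f\in\mathcal M$, then the smallest head of $e$ containing $v$ is the smallest head of $e\cap f$ containing $v$. It is therefore the same for $e$ and $f$. So the layers $t\setminus\mathrm{parent}(t)$, for nonempty $t\in\mathcal T$, partition the vertices.

Different layers along a chain share no type. Hence a type-preserving map is injective on all members of $\mathcal M$ exactly when it is injective on each layer. Attach the table indicator of each edge to a member of $\mathcal M$ that contains it. The edge is a cluster of that member. Now sum over the layers outside $s$, starting from the leaves of $\mathcal T$. Each step uses one of the three rules, and what remains is a product of local terms at heads of $s$. ∎

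This does not yet give an algorithm, because a cluster of a set may lie in another branch of the tree. We therefore introduce a class of sums that is closed under elimination of the largest tables.

**Definition 5 (Tree sum).** Fix a typed domain $D$. Let $\omega$ assign tables to its subsets of sizes $2,\dots,r$. Let $\xi$ assign a vector of non-negative integers to each tuple of at most $r$ distinct elements, including the empty tuple. These vectors have fixed dimension, and each coordinate has a bound given in unary. The *view* of a set $S$ consists of the typed set $S$ and:

1. the tables of its clusters;
2. the values of $\xi$ on the enumerations of its heads;
3. for each enumeration $\bar a$ of $S$ and each sequence of types, the sum of $\xi(\bar a\bar b)$ over the tuples $\bar b$ of those types such that $\bar a\bar b$ enumerates a child of $S$ of size at most $r$.

A *tree sum of rank $r$* is an expression
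$$Z=\sum_{\omega,\xi}\ \prod_{S\subseteq D,\ |S|\le r}W(\mathrm{view}\,S),$$
where $W$ is an explicitly listed integer function of the isomorphism type of a view.

For fixed vocabulary, rank and dimension, the list has polynomial length.

Any fixed local term of rank at most $r$ can be *stored* in a tree sum. Add a coordinate to $\xi$ for the term and for each of its subterms, with value $0$ on tuples of the wrong types. Enumerate each typed set in the term so that its parent comes first. The equation defining a new coordinate on $S$ can then be checked in the view of $S$, and we multiply $W$ by its indicator. The new coordinates are polynomially bounded and determined by $\omega$, so $Z$ does not change.

**Lemma 5.** *For fixed vocabulary, rank and dimension, tree sums can be evaluated in polynomial time.*

*Proof.* We use induction on $r$. For $r=0$ the sum ranges over a single vector.

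Let $r\ge1$ and let $T$ have size $r$ and parent $S$. The table of $T$ and the values of $\xi$ on its enumerations affect only two factors. One is $W(\mathrm{view}\,T)$. The other is the factor of $S$, through a vector $\mathbf m(T)$ that is added to item 3 of its view.

The *context* of $T$ is the isomorphism type, over $S$, of the typed set $T$ together with the tables of its proper clusters. Let $n_c(S)$ be the number of children of $S$ of size $r$ with context $c$. For such a child put
$$P_{S,c}(\mathbf u)=\sum W(\mathrm{view}\,T)\,\mathbf u^{\mathbf m(T)},$$
summing over the table of $T$ (if $r\ge2$) and the values of $\xi$ on its enumerations. By Lemma 3(1), this polynomial depends only on $c$ and on the values of $\xi$ on the heads of $S$.

Once the data on smaller sets are fixed, the sets of size $r$ can be summed out independently. This replaces the factor of each smaller set $S$ by
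$$W'(S)=\sum_{\mathbf m}W(\mathrm{view}_{\mathbf m}S)\cdot[\mathbf u^{\mathbf m}]\prod_cP_{S,c}(\mathbf u)^{\,n_c(S)},\tag{2}$$
where $\mathrm{view}_{\mathbf m}S$ has $\mathbf m$ as the contribution of the children of size $r$.

It remains to make $n_c(S)$ a function of a view of rank $r-1$. For $r=1$ it is the number of elements of a given type, which is known.

Let $r\ge2$ and represent $c$ by a typed set $t$ with parent $s$. Up to a constant factor, $n_c(S)$ is the number of injections of $t$ that extend a given bijection $s\to S$ and produce the tables prescribed on the proper clusters. Expand null tables and invert (1), as in Lemma 2. We obtain an integer combination of homomorphism counts that extend the same bijection.

Each pattern in this combination lives on a quotient $t'$ of $t$. Only vertices of $t\setminus s$ are merged, because their types do not occur in $s$. The edges are injective images of proper clusters of $t$. They are therefore clusters of $t'$ of size at most $r-1$. Also $s$ is a head of $t'$, and hence of every edge containing it. By Lemmas 3(2) and 4, $n_c(S)$ is a fixed polynomial in local terms of rank at most $r-1$ at heads of $S$.

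Store these terms. Then $n_c(S)$ can be read from item 2 of the view, and (2) defines a tree sum of rank $r-1$. Views that give an impossible value of $n_c(S)$ receive weight $0$. The polynomials in (2) have a bounded number of variables, polynomial degree, and coefficients of polynomial bit length. So $W'$ can be listed in polynomial time. ∎

**Theorem 1.** *Let $A$ be an oriented list of quantifier-free, constant-free formulas. For every uniform theory $\Phi$, FO² sentence $\Psi$ and finite list $B$ of uniform formulas, all possibly with constants, $\mathrm{FOMC}(\Phi\wedge\Psi,A\cup B)$ is computable in polynomial time.*

*Proof.* Remove $\Psi$ by Lemma 1. A conjunct $\forall\bar x\,\varphi$ of $\Phi$ says that $N(\neg\varphi,\omega)=0$, and $|P|$ is the count of a single atom. So we need only count the structures with given counts for $A$ and for some uniform formulas.

Let $C$ be the set of named elements and $D$ the rest of the domain. Fix the structure on $C$, for which there are boundedly many choices. The *extended table* of a nonempty $S\subseteq D$ consists of the tables of all sets $S\cup C'$ with $C'\subseteq C$. Extended tables are the tables of a structure on $D$, whose predicates arise by filling some argument places with constants.

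Split each count according to which variables or vertices go to which constants. A uniform formula becomes a sum of counts of uniform formulas on $D$, whose patterns have at most one edge. For a pattern $H$ of $A$, let $U$ be the set of vertices sent into $D$. Specifying the extended types and tables gives a sum of homomorphism counts of patterns on $U$. Their types refine those of $H$, and their edges are the traces $e\cap U$ of size at least two.

By Lemma 3(2), all these patterns have compatible edges. Lemma 4 with $s=\emptyset$ then shows that all the counts are polynomials in local terms at $\emptyset$.

Fix an assignment of extended types to $D$, with $k_\tau$ elements of type $\tau$. Let $r$ be the largest arity. Start with $W=1$, store the local terms, and let the factor of $\emptyset$ test the required counts. This gives a tree sum $Z_{\mathbf k}$, and the answer is
$$\sum_{\text{structures on }C}\ \sum_{\mathbf k}\binom{|D|}{\mathbf k}Z_{\mathbf k}.\tag{3}$$
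There are polynomially many terms, and Lemma 5 evaluates each of them. ∎

**Example 2 (Example 1 continued).** For $\alpha_1,\alpha_2$, the parent of $\{a,b,c,d\}$ is $\{d\}$. Apart from types, its context consists of the tables of $\{a,b\}$ and $\{b,c\}$. The exponents in (2) have the form $\sum_b(\sum_a\cdots)(\sum_c\cdots)$ and are stored at the root.

If $A$ is empty and $r=2$, all pairs are children of $\emptyset$. The exponents in (2) are then $k_ik_j$ and $\binom{k_i}{2}$, and (3) becomes the closed form of [14].

## 5 FOMC for Degree Constraints

We now prove that a problem about degrees is hard. Its definition does not involve $A$.

**Definition 6.** A *degree problem* fixes finitely many left and right vertex classes, a set of *matched* left–right pairs of classes, and a number of equations. A *configuration* consists of a bipartite graph $G$ between the left and right vertices and, for each matched pair, a perfect matching between its classes that shares no edge with $G$.

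Let $d_Y(x)$ be the number of $G$-neighbours of $x$ in $Y$, and put $\mathbf d(x)=(d_Y(x))_Y$. The input gives the class sizes, which are equal for matched classes, and equations
$$\sum_X\sum_{x\in X}g_X(\mathbf d(x))=g_0.\tag{4}$$
The $g_X$ are integer polynomials of degree at most two, and all numbers are in unary. The output is the number of configurations satisfying the equations.

By summing squares, we can require every vertex of a class to satisfy a given linear equation in its degrees.

We reduce from a tiling problem. A *tile* has west, east, south and north colours. A word $w_1\cdots w_K$ of tiles is *$L$-valid* if
$$\mathrm{east}(w_i)=\mathrm{west}(w_{i+1}),\qquad \mathrm{north}(w_i)=\mathrm{south}(w_{i+L})\qquad(i\in\mathbb Z),$$
where positions outside $1,\dots,K$ have colour $0$ on all sides.

**Lemma 6.** *There is a finite set of tiles for which the following is #P₁-hard: given $L\ge1$ and numbers $n_t$ in unary, count the $L$-valid words with $n_t$ occurrences of each tile $t$.*

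*Proof.* There is a nondeterministic polynomial-time machine with unary input whose number of accepting paths is #P₁-hard [1,17]. We may assume that it has one tape, never moves left of the first cell, and has no transition from its accepting state. For an input of length $n\ge1$ and time bound $T$, put $L=n+T+2$ and $K=L(T+2)$.

Exactly five tiles have south colour $0$. Their (west, east, north) colours are
$$(0,1,(q_0,1)),\quad(1,1,1),\quad(1,2,\square),\quad(2,2,\square),\quad(2,0,\#),$$
where $q_0$ is the initial state, $\square$ is the blank and $\#$ is a new symbol. Give them multiplicities $1,\ n-1,\ 1,\ L-n-2,\ 1$. They must fill the first $L$ positions, in this order.

In the remaining tiles, colours that are not mentioned are $0$.

- If $a$ is a tape symbol, $\#$, or a tape symbol paired with the accepting state, there are two tiles with south $a$. One has north $a$ and the other has north $0$.
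- A transition $\theta$ from $(q,a)$ to $(q',a')$ moving right has a tile with south $(q,a)$, north $a'$ and east $\theta$. For each tape symbol $a''$ it also has a tile with south $a''$, north $(q',a'')$ and west $\theta$. Left moves are mirrored.

Read a word in rows of length $L$. The column of $\#$ prevents signals from passing from the end of one row to the start of the next. North colour $0$ occurs exactly in the last row, because no tile with south $0$ remains after the first. So the valid words correspond bijectively to the accepting paths. Sum over the polynomially many choices of the remaining multiplicities with total $K$. ∎

To encode words we need vertices with distinct positions, but (4) treats all vertices of a class alike. We obtain positions from a divisibility argument.

Let $p$ be a prime, $b=p-1$, $h\ge1$ and $m=bh$. For $\mathbf d,\mathbf e\in\mathbb N^m$, let $\mu(\mathbf d,\mathbf e)$ count the pairs $(G,M)$ on $m+m$ vertices in which $G$ is a bipartite graph with degree sequences $\mathbf d,\mathbf e$ and $M$ is a perfect matching disjoint from $G$. This number is invariant under rearranging either sequence.

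Let $\mathrm{aut}(\mathbf d)$ be the number of permutations fixing $\mathbf d$. Let $\boldsymbol\delta$ be the sorted sequence containing each of $0,\dots,h-1$ exactly $b$ times.

**Lemma 7.**

1. *Each of $\mathrm{aut}(\mathbf d)$ and $\mathrm{aut}(\mathbf e)$ divides $\mu(\mathbf d,\mathbf e)$.*
2. *If $\mathbf d$ has sum $b\binom h2$ and is not a rearrangement of $\boldsymbol\delta$, then $p$ divides $\mathrm{aut}(\mathbf d)$.*
3. *$\mu(\boldsymbol\delta,\boldsymbol\delta)\equiv\pm1\pmod p$.*

*Proof.* (1) The permutations of one side that fix its degree sequence act on the pairs $(G,M)$. The action is free, since it is free on perfect matchings.

(2) If $p\nmid\mathrm{aut}(\mathbf d)$, no value occurs more than $b$ times. Among such sequences, the rearrangements of $\boldsymbol\delta$ are the only ones with minimum sum.

(3) We have
$$\sum_{\mathbf d,\mathbf e}\mu(\mathbf d,\mathbf e)\,\mathbf s^{\mathbf d}\mathbf t^{\mathbf e}=\prod_{x,y}(1+s_xt_y)\cdot\operatorname{per}\Big(\frac1{1+s_xt_y}\Big)_{x,y}.\tag{5}$$
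Identify the variables in consecutive blocks of size $b$, leaving $s_0,\dots,s_{h-1}$ and $t_0,\dots,t_{h-1}$. Consider the coefficient of $\prod_i(s_it_i)^{bi}$ modulo $p$. By (1) and (2), only rearrangements of $\boldsymbol\delta$ contribute on the left. The block sums $0,b,2b,\dots$ then force $\mathbf d=\mathbf e=\boldsymbol\delta$. So this coefficient is congruent to $\mu(\boldsymbol\delta,\boldsymbol\delta)$.

Let $Q$ be the $h\times h$ matrix with entries $1/(1+s_it_j)$. The permanent in (5) becomes $b!^h\chi(Q)$, where
$$\chi(Q)=\Big[\prod_jz_j^b\Big]\prod_i\Big(\sum_jQ_{ij}z_j\Big)^b.$$
In characteristic $p$ we have $\chi(Q)=\det(Q)^b$ [5]. Indeed, a linear substitution preserves the ideal generated by the $z_j^p$. It acts by the scalar $\chi$ on the one-dimensional top-degree part of the quotient ring. So $\chi$ is multiplicative, and it agrees with $\det^b$ on diagonal and elementary matrices, which generate the invertible ones.

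Cauchy's formula gives $\det Q=\pm V(\mathbf s)V(\mathbf t)/\prod_{i,j}(1+s_it_j)$, where $V$ is the Vandermonde product. Since $b!\equiv-1$, the right side of (5) is congruent to
$$\pm V(\mathbf s)^b\,V(\mathbf t)^b\prod_{i,j}(1+s_it_j)^{b^2-b}.$$
Our monomial is the leading monomial of $V(\mathbf s)^bV(\mathbf t)^b$. By degree, only the constant term of the last product contributes to it. Its coefficient is therefore $\pm1$. ∎

**Theorem 2.** *Some degree problem is #P₁-hard.*

*Proof.* Take an instance of Lemma 6. Put $K=\sum_tn_t$, $\ell=K+L$ and $h=\ell+1$. Let $p>\ell$ be prime, and define $b,m,\boldsymbol\delta$ as above.

The left classes are $X_1,\dots,X_4$ of size $m$, classes $U_t,V_t$ of size $n_t$ for each tile $t$, and $U_*$ of size $L$. We call the vertices of the $U$- and $V$-classes *tokens*. The right classes are $Y_1,\dots,Y_4$ of size $m$ and $R_0,R_1,R_2$ of size $\ell$. All sixteen pairs $(X_i,Y_j)$ are matched.

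Edges are permitted only in the pairs $(X_i,Y_j)$, $(X_1,R_j)$, $(U_t,R_j)$, $(V_t,R_j)$ and $(U_*,R_0)$. For $v\in R_j$, put $\mathrm{pos}(v)=d_{X_1}(v)/b$ and let $d_{\rm tok}(v)$ be the number of adjacent tokens. We impose the following conditions. After clearing denominators, they can all be written in the form (4).

- **C1.** Each vertex of an $X_i$ has the same degree into all four $Y_j$, and each vertex of a $Y_j$ has the same degree into all four $X_i$. Call this degree its *level*. The levels in $X_1$ sum to $b\binom h2$.
- **C2.** For each $j$, the degree of every $x\in X_1$ into $R_j$ equals its level, and $\sum_{v\in R_j}\mathrm{pos}(v)^2=1^2+\dots+\ell^2$.
- **C3.** For each $j$, $\sum_{v\in R_j}\mathrm{pos}(v)\,d_{\rm tok}(v)=\sum_{\text{tokens }u}\binom{d_{R_j}(u)+1}2$.
- **C4.** Put $i(u)=d_{R_0}(u)$. The degrees into $R_1,R_2$ are $i(u)+1,\ i(u)+L$ for $u\in U_t$, and $i(u),\ i(u)$ for $u\in V_t$.
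- **C5.** Each $v\in R_0$ has $d_{U_t}(v)=d_{V_t}(v)$ for all $t$, and $d_{U_*}(v)+\sum_td_{U_t}(v)=\ell+1-\mathrm{pos}(v)$.
- **C6.** For each colour $c\ne0$, each $v\in R_1$ has $\sum_{\mathrm{east}(t)=c}d_{U_t}(v)=\sum_{\mathrm{west}(t)=c}d_{V_t}(v)$. The same holds on $R_2$ with north and south.

Let $E(\mathbf d)$ be the number of ways to choose the edges at $R_0,R_1,R_2$ when $X_1$ has levels $\mathbf d$. It is invariant under rearranging $\mathbf d$. Group the solutions by their sorted level sequences, all of which have sum $b\binom h2$. Their total number $\mathcal N$ satisfies
$$\frac{\mathcal N}{m!^8}=\sum_{\mathbf d^1,\dots,\mathbf d^4,\ \mathbf e^1,\dots,\mathbf e^4}E(\mathbf d^1)\,\frac{\prod_{i,j}\mu(\mathbf d^i,\mathbf e^j)}{\prod_i\mathrm{aut}(\mathbf d^i)\prod_j\mathrm{aut}(\mathbf e^j)}.$$
Apply Lemma 7(1) to $\mathbf d^i$ when $i+j$ is even, and to $\mathbf e^j$ when it is odd. Each sequence is used twice, so each numerator is divisible by the square of its denominator. Hence every term is an integer. By Lemma 7(2), it vanishes modulo $p$ unless all eight sequences equal $\boldsymbol\delta$. Lemma 7(3) and $\mathrm{aut}(\boldsymbol\delta)=b!^h$ now give
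$$\mathcal N/m!^8\equiv E(\boldsymbol\delta)\pmod p.\tag{6}$$

We compute $E(\boldsymbol\delta)$. The sum $\sum_{v\in R_j}d_{X_1}(v)^2$ counts the common neighbours of all ordered pairs $x,x'\in X_1$. It is therefore at most
$$\sum_{x,x'}\min(\delta_x,\delta_{x'})=b^2(1^2+\dots+\ell^2),$$
with equality exactly when the neighbourhoods form a chain. So C2 has $\ell!$ solutions for each $j$. In each of them, $\mathrm{pos}$ is a bijection from $R_j$ to $\{1,\dots,\ell\}$.

Any $d$ distinct positions have sum at least $\binom{d+1}2$. Thus C3 says that each token is adjacent to an initial segment of each $R_j$. The degree of $v\in R_j$ into a token class is then the number of its tokens with degree at least $\mathrm{pos}(v)$ into $R_j$.

By C5, the values $i(u)$ on the $U$-classes are $1,\dots,\ell$, each taken once. By C4, a token of $U_t$ has $i(u)\le K$. So the classes $U_t$ spell a word of length $K$, and by C5 the classes $V_t$ spell the same word. Condition C6 says exactly that this word is $L$-valid. Therefore
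$$E(\boldsymbol\delta)=\ell!^3\,L!\,\prod_tn_t!^2\cdot\#\{\text{valid words}\}.$$
The factorials are invertible modulo $p$, so (6) gives the number of valid words modulo $p$. This number is $2^{O(K)}$. The first $O(K)$ primes above $\ell$ determine it by Chinese remaindering. ∎

## 6 FOMC for Non-oriented Formulas

We show that the counts of a list that is not oriented can measure degrees on both sides of a bipartite graph.

To *blow up* a structure is to replace each element $v$ by $m_v$ copies of the same type. A set of copies inherits the table of its originals if these are distinct, and is null otherwise. Edges of a pattern have non-null tables, so
$$\hom(H,\text{blow-up of }\omega)=\sum_{\varphi:H\to\omega}\ \prod_{v\in H}m_{\varphi(v)}.\tag{7}$$

Fix a $\sigma$-structure on a set $C$ of constants, and use extended types and tables as in the proof of Theorem 1. Consider three further elements $x,y,z$ with fixed extended types. A structure on $C\cup\{x,y,z\}$ is then given by the extended tables $\pi_{xy},\pi_{xz},\pi_{yz}$ of the pairs and $\eta$ of the triple.

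Let $\Gamma_\alpha$ be the sum over $H$ of $c_{\alpha,H}$ times the number of homomorphisms from $H$ to this structure that hit each of $x,y,z$ exactly once. With indeterminates $w_\eta$ and $u_\alpha$, put
$$\Lambda(\pi_{xy},\pi_{xz},\pi_{yz})=\sum_\eta w_\eta\prod_{\alpha\in A}u_\alpha^{\Gamma_\alpha(\pi_{xy},\pi_{xz},\pi_{yz},\eta)}.$$
The triple is *open at $x$* if, for some $\pi_{yz}$, the matrix $\Lambda(\cdot,\cdot,\pi_{yz})$ has a nonzero $2\times2$ minor. Openness at $y$ and at $z$ is defined symmetrically.

**Lemma 8.** *If $A$ is not oriented, one can choose $C$, its structure, and extended types for $x,y,z,z'$ so that $(x,y,z)$ is open at $x$ and $(x,y,z')$ is open at $y$.*

*Proof.* Take $x,y$ of types $\tau,\tau'$ with $\tau\succ\tau'$ and $\tau'\succ\tau$. The first relation is witnessed with the help of a third vertex $z$.

- In case (a), one pattern has edges $e,f$ whose traces on $\{x,y,z\}$ are $xy$ and $xz$.
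- In case (b), one pattern has edges $e,f$ with traces $xyz$ and $xy$, and another has edges with traces $xyz$ and $xz$.

The second relation has similar witnesses with a vertex $z'$. Call the other vertices of these at most four witnesses *pins*, and take them disjoint for different witnesses. Choose each witness $H$ so that $c_{\alpha,H}\ne0$ for some $\alpha$, while deleting any nonempty set of edges other than $e,f$ gives a pattern with coefficient zero for $\alpha$.

*Nonzero mixed differences.* For a structure $K$, let $\gamma(K)$ be the sum over $H'$ of $c_{\alpha,H'}$ times the number of bijective homomorphisms from $H'$ to $K$. Equivalently, $\gamma(K)$ is the sum of $c_{\alpha,K'}|\mathrm{Aut}\,K'|$ over all $K'$ obtained from $K$ by deleting a set of edges.

Let $H^{ij}$ be $H$ with $e$ deleted if $i=0$ and $f$ deleted if $j=0$. The choice of $H$ gives
$$\sum_{i,j\in\{0,1\}}(-1)^{i+j}\gamma(H^{ij})=c_{\alpha,H}|\mathrm{Aut}\,H|\ne0.\tag{8}$$

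On the pins together with $x,y,z,z'$, give each set with at most one non-pin its table in a witness containing it, or the null table if there is none. These prescriptions agree, because different witnesses share no pins. For a witness $H$, add the remaining edges of $H^{ij}$. This gives four structures on its triple together with all the pins.

Blow up each pin $q$ into $m_q$ copies, and let $C$ be the set of all copies. As in (7), the alternating sum of $\Gamma_\alpha$ over the four structures is a polynomial in the $m_q$. The product of the $m_q$ over the pins of $H$ has coefficient (8), so the polynomial is nonzero. Choose positive integers $m_q$ at which none of these polynomials vanishes. For each witness, some $\Gamma_\alpha$ now has a nonzero mixed difference in the extended tables of the two traces.

*Openness.* Let $\Delta(\pi_{xy},\pi_{xz},\pi_{yz})$ be the vector of all differences $\Gamma_\alpha(\dots,\eta)-\Gamma_\alpha(\dots,\text{null})$. Two linear forms $\Lambda$ in $\mathbf w$ are proportional over $\mathbb Q(\mathbf u)$ exactly when their vectors $\Delta$ agree.

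Suppose the triple is not open at $x$. Fix $\pi_{yz}$ and omit it from the notation. For all tables $\rho,\rho',\theta,\theta'$ we have
$$\Lambda(\rho,\theta)\Lambda(\rho',\theta')=\Lambda(\rho,\theta')\Lambda(\rho',\theta).$$
The coefficients of $w_\eta^2$ show that all mixed differences of the $\Gamma_\alpha$ in $\pi_{xy},\pi_{xz}$ vanish. This excludes case (a).

By unique factorisation, on each $2\times2$ submatrix $\Delta$ depends only on the row or only on the column. If some row of $\Delta$ is not constant, every column differs in that row from another column, and so every column is constant. We have shown:

> (∗) If the triple is not open at $x$, then for each fixed $\pi_{yz}$, $\Delta$ depends on at most one of $\pi_{xy},\pi_{xz}$.

The same holds at $y$ and at $z$. In case (b), $\Delta$ depends on both $\pi_{xy}$ and $\pi_{xz}$. Suppose the triple is open at neither $x$ nor $y$. Choose $\pi_{xz},\pi_{yz}$ for which $\Delta$ is a non-constant function of $\pi_{xy}$. By (∗) at $x$, changing $\pi_{xz}$ leaves this function unchanged. By (∗) at $y$, so does then changing $\pi_{yz}$. Hence $\Delta$ depends on $\pi_{xy}$ alone, a contradiction. The same argument applies with $z$ in place of $y$.

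So $(x,y,z)$ is open at $x$, or it is open at both $y$ and $z$. In the second case, after renaming, this triple serves as both triples of the lemma. The same alternative holds for $(x,y,z')$ at $y$, which finishes the proof. ∎

Openness at $x$ gives tables $\theta_0,\theta_1$ for $xz$ and $\pi$ for $yz$ such that $\Lambda(\rho,\theta_1,\pi)/\Lambda(\rho,\theta_0,\pi)$ is a non-constant function of the table $\rho$ of $xy$. Openness at $y$ gives a second non-constant function of $\rho$.

There are tables $\rho_0,\rho_1$ on which both functions differ. To find them, take two tables separated by the first function. If the second does not separate them, take a third table that it separates from both. This third table is separated by the first function from at least one of the two.

Put $\Lambda_{ij}=\Lambda(\rho_i,\theta_j,\pi)$. The rational function
$$\lambda=\frac{\Lambda_{11}\Lambda_{00}}{\Lambda_{10}\Lambda_{01}}$$
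is not identically $1$. It equals $1$ at $\mathbf u=\mathbf 1$, so it is not constant. The same holds for the triple that is open at $y$.

**The theory.** Fix the degree problem of Theorem 2 and call its classes *main classes*. For each main class $X$, and each vector $\boldsymbol\nu$ of non-negative integers with sum at most two, indexed by the opposite classes, add a *probe class* $Z_{X,\boldsymbol\nu}$ *attached* to $X$.

We describe a sentence $\Phi_0$. Probes attached to right classes are treated symmetrically, using the second triple.

1. The constants carry their fixed structure. Unary predicates partition the other elements into the classes. Left, right and left-attached probe classes have the extended types of $x,y,z$, respectively.
2. For left $X$ and right $Y$, a pair in $X\times Y$ has extended table $\rho_1$ if it belongs to a new predicate $G_{XY}$, and $\rho_0$ otherwise.
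3. For matched $X,Y$, a new predicate $M_{XY}$ is disjoint from $G_{XY}$ and touches every element of $X$ and $Y$.
4. For $Z$ attached to a left class $X$, a new predicate $F_Z\subseteq X\times Z$ touches every element of $Z$. A pair in $X\times Z$ has extended table $\theta_1$ if it is in $F_Z$, and $\theta_0$ otherwise. For each right class $Y$, pairs in $Y\times Z$ have extended table $\pi$.
5. For these $X,Y,Z$, triples in $X\times Y\times Z$ have arbitrary extended tables. A new predicate $T_{Z,Y,\eta}$ holds on those with table $\eta$.
6. All other sets of at least two unnamed elements have null extended $\sigma$-tables. The new predicates are false outside their stated ranges.

Apart from the $\forall x\exists y$ conditions in items 3 and 4, these are uniform universal sentences. For $Z$ attached to $X$, and $Y$ opposite to $X$, let $\Gamma_{\alpha,Z,Y}$ be the sum of $\Gamma_\alpha$ over $X\times Y\times Z$.

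**Lemma 9.** *With an oracle for $\mathrm{FOMC}(\Phi_0,A)$, one can count in polynomial time the models of $\Phi_0$ with a given partition into classes, given cardinalities of the new predicates, and given values of all $\Gamma_{\alpha,Z,Y}$.*

*Proof.* The oracle counts models with given class sizes. Dividing by a multinomial coefficient fixes the partition.

Number the classes $0,1,\dots$. Blow up each element of class $i$ into a block of $m_i$ copies, and leave the constants alone. By (7), the count of $\alpha$ in the blow-up of a model is a polynomial in the $m_i$. Its degree is at most the largest number $v$ of vertices in a pattern of $A$. Its coefficients are bounded in absolute value by some $\beta=O(n^v)$. The coefficient of $m_Xm_Ym_Z$ is $\Gamma_{\alpha,Z,Y}$.

For a prime $p$, let $Q$ be the least power of $p$ above $2\beta$, and set $m_i=Q^{(v+1)^i}$. The enlarged domain has size polynomial in $n$ and $p$. Distinct monomials become distinct powers of $Q$. So the value of each count determines all its coefficients, as signed digits in base $Q$. The cardinalities of the new predicates are multiplied by known factors.

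Use the oracle to count the models on the enlarged domain with the corresponding partition, cardinalities and digits. Let a cyclic group of order $m_i$ rotate each block of class $i$, independently for different blocks. The resulting $p$-group acts on the models just counted.

Its fixed points are exactly the blow-ups of the models we want. Indeed, $\Phi_0$ makes every set with two elements of one class null, and the group is transitive on the tuples drawn from any given distinct blocks. Also, a structure satisfies $\Phi_0$ exactly when its blow-up does.

Hence the two counts agree modulo $p$. The desired count has polynomially many bits, so polynomially many small primes determine it. ∎

**Theorem 3.** *If a list $A$ of quantifier-free, constant-free formulas is not oriented, there is a uniform theory $\Phi$, possibly with constants and further predicates, such that $\mathrm{FOMC}(\Phi,A)$ is #P₁-hard.*

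*Proof.* By Lemma 1 and Theorem 2, it suffices to solve the degree problem using Lemma 9.

Require $|M_{XY}|=|X|$ and $|F_Z|=|Z|$. The predicates $G_{XY},M_{XY}$ then form a configuration, and $F_Z$ describes a function $f:Z\to X$. Fix all the cardinalities $|G_{XY}|$ for the moment.

Form the generating function of $|T_{Z,Y,\eta}|$ and $\Gamma_{\alpha,Z,Y}$, with separate variables $\mathbf w,\mathbf u$ for each pair $(Z,Y)$. Summing over the ternary tables gives each triple $(x,y,z)$ a factor $\Lambda_{ij}$, where $i$ indicates $xy\in G$ and $j$ indicates $x=f(z)$.

Put $D=\sum_{z\in Z}d_Y(f(z))$. The product of these factors over $X\times Y\times Z$ is
$$\Lambda_{00}^{|X||Y||Z|}\Big(\frac{\Lambda_{10}}{\Lambda_{00}}\Big)^{|G_{XY}||Z|}\Big(\frac{\Lambda_{01}}{\Lambda_{00}}\Big)^{|Y||Z|}\lambda^{D}.$$
The first three factors are known, and they are nonzero at positive arguments.

The function $\lambda$ is non-constant on some fixed segment with positive rational endpoints. There it takes each value boundedly often. So we can find polynomially many distinct values at rational points of polynomial size. Interpolate in the boundedly many variables $\lambda_{Z,Y}$, and then sum over the values $|G_{XY}|$. This yields the polynomial
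$$\sum_{\text{configurations}}\ \prod_Z\Big(\sum_{x\in X}\prod_Y\lambda_{Z,Y}^{d_Y(x)}\Big)^{|Z|},$$
where $X$ is the class to which $Z$ is attached.

For $Z=Z_{X,\boldsymbol\nu}$ substitute $\lambda_{Z,Y}=q^{\nu_Y}$. The inner sum becomes
$$S_{X,\boldsymbol\nu}=\sum_{x\in X}q^{\boldsymbol\nu\cdot\mathbf d(x)}.$$
The sizes of the probe classes can be chosen freely. We can therefore sum any monomial of polynomial degree in the $S_{X,\boldsymbol\nu}$ over all configurations.

Combine the equations (4) into one, by multiplying them by successive powers of a sufficiently large, polynomially bounded integer and adding. Let $g$ be the resulting left side. Obtain $g_q$ from $g$ by replacing each $d_Y(x)$ with $(q^{d_Y(x)}-1)/(q-1)$.

Then $g_q$ is a polynomial in $q$ with value $g$ at $q=1$. Moreover, $(q-1)^2g_q$ is an explicit $\mathbb Z[q]$-linear combination of the $S_{X,\boldsymbol\nu}$. Expand its $j$-th power, sum over the configurations, divide by $(q-1)^{2j}$ and set $q=1$. This computes
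$$\sum_{\text{configurations}}g^{\,j}$$
in time polynomial in the input and in $j$.

The values of $g$ are integers in an interval of polynomial length. A Vandermonde system now gives the number of configurations for each value of $g$, including the required one. ∎

If all predicates of $\sigma$ have arity at most two, item 5 is unnecessary, and $\Phi$ is a universal FO² sentence with constants.

## 7 Weighted First Order Model Counting

As in [14], weights can be applied after the counting is done.

### 7.1 Weight Functions on Counts

**Corollary 1.** *Let $A$ be oriented, and let $\Phi,\Psi,B$ be as in Theorem 1. Suppose the weight of a model is a polynomial-time computable, rational-valued function $w(n,\mathbf a,\mathbf b)$ of the counts of $A\cup B$ and the predicate cardinalities. Then*
$$\mathrm{WFOMC}(\Phi\wedge\Psi,w,n)=\sum_{\mathbf a,\mathbf b}w(n,\mathbf a,\mathbf b)\,F(n,\mathbf a,\mathbf b)$$
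*is computable in time polynomial in $n$.*

*Proof.* The sum has polynomially many terms, and Theorem 1 computes each of them. ∎

Two-variable formulas in $B$ already give the weights that depend on the numbers of elements and pairs of each isomorphism type. By Theorem 3, unless #P₁ ⊆ FP, the oriented lists are exactly the quantifier-free, constant-free enlargements of this statistic for which $F$ is computable in polynomial time over every background theory.

### 7.2 Computing Count Distributions

An MLN with formulas $\beta_j$ and positive multiplicative weights $w_j$ has partition function $\sum_\omega\prod_jw_j^{N(\beta_j,\omega)}$. Its *count distribution* is the distribution of the vector $(N(\beta_j,\omega))_j$ [9].

**Corollary 2.** *Let $A$ be a list of quantifier-free, constant-free formulas. Let $B$ range over finite lists of uniform formulas, possibly with constants and further predicates.*

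1. *If $A$ is oriented, then for every $B$ the partition function and count distribution of $A\cup B$ are computable in time polynomial in $n$ and the bit length of the rational weights.*
2. *Otherwise there is a $B$ for which the count distribution of $A\cup B$ is #P₁-hard even when all weights are $1$, and the partition function is #P₁-hard when positive integer weights are given in unary.*

*Proof.* Part 1 follows from Theorem 1.

For part 2, take $\Phi$ from Theorem 3. Let $B$ consist of the negated quantifier-free parts of its conjuncts, and one atom with distinct variables for each predicate. The numbers $F(n,\mathbf a,\mathbf b)$ are then among the coefficients of the partition function, viewed as a polynomial in the weights. Up to a known power of two, these coefficients form the count distribution at weights $1$. They can also be recovered by interpolation on a grid of polynomial size. ∎

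## 8 Conclusion

We have classified the quantifier-free count constraints, of any arity, that can be added to FO² and to uniform theories with constants. The criterion compares two relations on element types, which are read from the homomorphism expansion of the counts. When it holds, the closed form for cardinality constraints extends to a nested formula that is computable in polynomial time. When it fails, the counts can measure degrees on both sides of a relation, and model counting is #P₁-hard for a suitable background theory. Our proof does not give the corresponding classification for background theories without constants, or for MLNs whose weights are fixed.
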